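\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ri}{r_{\mathsf i}}
\newcommand{\ro}{r_{\mathsf o}}
\newcommand{\dout}{\delta_{\mathsf o}}
\newcommand{\hw}{w_{\mathsf H}}
\newcommand{\Hb}{\mathsf{H}_{\mathsf b}}
\newcommand{\dmax}{d_{\mathrm{max}}}

\begin{document}

\title{On the Minimum Distance of Fixed-Rate Raptor Codes\\ with General Precodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary fixed-rate Raptor codes with a fixed output degree distribution of finite support are studied. The precode may be any sequence of linear codes of positive rate whose normalized conditional entropy on the erasure channel converges. The minimum distance grows linearly, with high probability, if and only if the precode is good (essentially, has linear distance) and the inner rate $\ri$ lies below an explicit threshold $r^*$. The main result determines the distance for good precodes when $\Delta=1-\ri/r^*$ is small and positive. Under a nondegeneracy condition, which holds for every good precode and almost every degree distribution, the normalized minimum distance is $g^*\Hb^{-1}(\Delta)+O(\Delta^{5/4})$. This is the Gilbert--Varshamov distance at rate $\ri/r^*$, scaled by an explicit factor $g^*$. Without nondegeneracy, the distance is shown to be of order $\Delta/\ln(1/\Delta)$.
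\end{abstract}

\section{Introduction}\label{sec:intro}

A Luby Transform (LT) encoder \cite{luby} forms each output symbol by adding a few randomly chosen input symbols. With bounded degrees it leaves a fixed fraction of its inputs unused. Raptor codes \cite{raptor} remedy this by placing an outer precode in front of the LT encoder. Stopping the encoder after a prescribed number of symbols gives a block code, the fixed-rate Raptor code. Its minimum distance depends on the precode, on the output degree distribution $\Omega$ and on the inner rate $\ri$.

L\'azaro, Paolini, Liva and Bauch \cite{isit} computed the average weight enumerator for linear random precodes of rate $\ro$. Their main theorem states that its growth rate is negative at small weights exactly when
\begin{equation}\label{eq:old}
\ri(1-\ro)>\max_{\tilde l}\left[\ri\Hb(\tilde l)+\log_2\frac{1+\Omega(1-2\tilde l)}{2}\right],
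\end{equation}
where $\Hb$ is the binary entropy function and $\Omega(z)=\sum_j\Omega_jz^j$. Full proofs appear in \cite{jsac}, where \eqref{eq:old} is shown to imply linear distance. An average enumerator gives only a lower bound on the distance of a typical code. Moreover, standardized precodes \cite{rfc} are structured, and the relevance of \eqref{eq:old} to them is left as a conjecture in \cite{isit}. For general precodes, bounds on the erasure decoding failure probability were derived in \cite{bounds}. Average enumerators were also used in \cite{hsu} to show that certain concatenations of a low-density parity-check (LDPC) code with a sparse inner code reach the Gilbert--Varshamov bound.

In this paper we study the actual minimum distance, for any precode sequence of positive rate with a limiting erasure entropy. We first replace \eqref{eq:old} by a necessary and sufficient condition: the precode must be good, in the sense of Definition~\ref{def:good}, and $\ri$ must lie below a threshold $r^*$ given by a one-dimensional minimization. Our main result, Theorem~\ref{thm:gv}, then gives the value of the distance near this threshold. If the precode is good and the minimum is nondegenerate, the normalized minimum distance is, with high probability,
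\begin{equation}\label{eq:main}
g^*\,\Hb^{-1}\!\left(1-\frac{\ri}{r^*}\right)+O\!\left(\left(1-\frac{\ri}{r^*}\right)^{5/4}\right).
\end{equation}
Here the block length tends to infinity first, and then $\ri\uparrow r^*$. The precode enters the leading term only through the two numbers $r^*$ and $g^*$. We obtain the low-weight part of the typical weight distribution in the same regime, and we show that nondegeneracy holds for almost every $\Omega$. The key step is to prove that, at the threshold, all nonzero intermediate words of small output weight are nearly balanced on one common set of positions.

Several tools come from earlier work. We need a formula for the dimension of the kernel of the encoder. Without a precode such formulas are known \cite{rank,bcm}. We prove the version we need by convexity, following the Hamilton--Jacobi approach to inference problems \cite{cmx,dm}. Perturbing a linear system by pinning random symbols is a device used in \cite{rank,bcm}. We pass from erasures to weights with an inequality of Samorodnitsky \cite{sam,hss}. The last step adapts the moment calculation for linear random codes \cite{bf}, in the spirit of the comparison between punctured low-bias codes and random codes in \cite{gm}.

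Section~\ref{sec:prelim} sets up the notation. Section~\ref{sec:dist} counts and describes the words of small output weight. Section~\ref{sec:regions} derives the rate region and proves \eqref{eq:main}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

The precode is a linear code $\C\subseteq\F^h$, one for each $h$ in an infinite set. Its words are the input of an $(n,h)$ LT code, with $h/n\to\ri\in(0,\infty)$. Each output symbol is the value of an independent random \emph{LT form}. To generate it, a degree $j\in\{1,\dots,\dmax\}$ is drawn with probability $\Omega_j$, and $j$ distinct uniformly chosen symbols are added. The distribution $\Omega$ is fixed and has mean $\bar\Omega$. An event holds with high probability (w.h.p.) if its probability tends to one as $h\to\infty$, all other parameters being fixed. The inverse $\Hb^{-1}$ takes values in $[0,1/2]$.

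Let $\hw$ denote the Hamming weight, and let $W_m(\vv)$ be the weight of the first $m$ output symbols produced by $\vv$. Put
\[
N_m=\dim\{\vv\in\C: W_m(\vv)=0\}.
\]
Sort the numbers $W_n(\vv)$, $\vv\in\C\setminus\{\mathbf 0\}$, in increasing order, and let $d_n(a)$ be the entry in position $\lceil2^{an}\rceil$. Thus $d_n:=d_n(0)$ is the minimum distance, counted as zero when the encoder is not injective.

We use McDiarmid's inequality \cite{mcd}. If $X$ is a function of $m$ independent variables, and changing one of them changes $X$ by at most one, then $\ln\E e^{z(X-\E X)}\le z^2m/8$ for all real $z$. In particular, each tail of $X$ at distance $x$ from $\E X$ has probability at most $e^{-2x^2/m}$. This applies to $N_m$ and to $d_n(a)$, and has the following consequence.
\begin{itemize}
\item[(C)] If a deterministic upper bound on $d_n(a)$, or on a conditional expectation of $d_n(a)$, holds with probability bounded away from zero, then w.h.p.\ it holds for $d_n(a)$ up to $o(h)$.
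\end{itemize}

From now on we draw the $j$ positions of a form independently, with replacement, and call them its \emph{slots}. The two models can be coupled so that $O(1)$ forms differ on average, so this does not affect our results. A form has a slot in a given set of $yh$ positions with probability
\[
g(y)=1-\Omega(1-y).
\]
The polynomial $g$ is strictly increasing and concave on $[0,1]$. The polynomial
\begin{equation}\label{eq:gamma}
\gamma(y):=\frac{g(y)}{y}=\sum_j\Omega_j\sum_{i=0}^{j-1}(1-y)^i
\quad\text{satisfies}\quad \gamma'(y)\le-(1-\Omega_1)\ \text{ on }[0,1].
\end{equation}
A form takes the value one at $\vv$ with probability $p(\vv)=\frac12g(2\hw(\vv)/h)$.

\begin{mydef}[Good precode]\label{def:good}
The precode is \emph{good} if there is $\rho>0$ such that $p(\vv)\ge\rho$ for all nonzero $\vv\in\C$ and all large $h$.
\end{mydef}

If some odd degree has positive probability, this says exactly that the precode has linear minimum distance. If all degrees are even, the relative weights must also stay away from one. For a good precode we fix $\dout\in(0,1)$ such that its minimum distance is at least $\dout h$ for large $h$.

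Erase each position independently with probability $x$, and let $h\psi_h(x)$ be the expected dimension of the subcode of $\C$ supported on the erased positions. This is the conditional entropy of the precode on the erasure channel. Throughout the paper we assume that
\begin{equation}\label{eq:standing}
\psi_h(x)\to\psi(x)\ \text{ for all }x\in[0,1],\qquad \ro:=\psi(1)>0 .
\end{equation}
The functions $\psi_h$ are nondecreasing and $1$-Lipschitz. Hence the convergence is uniform, and every sequence of precodes has a subsequence along which $\psi_h$ converges. If the precode is drawn at random, our results apply to each realization that meets the assumptions. For the linear random ensemble with $0<\ro<1$, almost every realization is good and has $\psi(x)=\max\{0,x-1+\ro\}$. For the computation of $\psi$ for LDPC ensembles see \cite{mmu,rank}.

Define
\begin{equation}\label{eq:J}
J(y)=\inf_{s\ge0}\left[\psi(e^{-s})+sy\right],\qquad
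r^*=\inf_{0<y\le1}\frac{g(y)}{J(y)},
\end{equation}
and define $J_h$ from $\psi_h$ in the same way. Then $J_h\to J$ uniformly. The function $J$ is continuous and concave on $[0,1]$, with $J(0)=0$ and $J(1)=\ro$. In particular, $J(y)\ge\ro y$.

A \emph{pin} is a form $\vv\mapsto v_i$ with $i$ uniformly random. To \emph{impose} a form on a space is to pass to the subspace on which it vanishes. Imposing a Poisson number of pins, of mean $sh$, on $\C$ leaves expected dimension $h\psi_h(e^{-s})$.

Suppose that the precode is good, and let $s_0=\sup\{s:\psi(e^{-s})>0\}$. For $s<s_0$ the space left by these pins is nonzero w.h.p., so a further pin lowers its dimension with probability at least $\dout-o(1)$. It follows that $s_0<\infty$ and $\psi(e^{-s})\ge\dout(s_0-s)$. Therefore
\begin{equation}\label{eq:linear}
J(y)\le s_0y,\quad\text{with equality for }y\le\dout .
\end{equation}
By \eqref{eq:gamma}, the infimum defining $r^*$ is then attained at some $y^*\in[\dout,1]$, and $r^*>0$. We fix such a point and write
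\[
g^*=g(y^*),\qquad \gamma^*=\gamma(y^*),\qquad \alpha^*=1/r^*,\qquad n^*=\lfloor\alpha^*h\rfloor .
\]

\begin{mydef}[Nondegenerate ensemble]\label{def:nd}
An ensemble with a good precode is \emph{nondegenerate} if $\Omega_1<1$ and, for some $c>0$,
\[
\frac{g(y)}{J(y)}\ge r^*+c\,(y-y^*)^2\qquad\text{for all }0<y\le1 .
\]
\end{mydef}

The letters $c$ and $K$ denote positive constants that depend only on $\Omega$ and on the precode sequence. Their values may change from line to line.

\section{Distance Spectrum at the Threshold}\label{sec:dist}

\subsection{Words of Zero Output Weight}

\begin{lemma}\label{lem:rank}
Fix $t,s\ge0$. Impose $th+o(h)$ LT forms and $sh+o(h)$ pins on $\C$, all independent. The dimension of the remaining space, divided by $h$, converges in $L^1$ to
\[
f(t,s)=\max_{0\le y\le1}\left[J(y)-sy-t\,g(y)\right].
\]
\end{lemma}

\begin{proof}
One form changes the dimension by at most one. By McDiarmid's inequality it therefore suffices to find the limit of the mean when the two numbers of forms are independent Poisson variables of means $th$ and $sh$. Let $\V$ be the remaining space, $N=\dim\V$ and $F(t,s)=\E N/h$.

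Given $\V$, let $\nu_1$ and $\nu_2$ be the laws of the restrictions to $\V$ of a fresh LT form and of a fresh pin. Put
\[
Y_i=1-\nu_i(0),\qquad Q_{ij}=\sum_{\chi\ne0}\nu_i(\chi)\nu_j(\chi).
\]
Thus $Y_2$ is the fraction of positions in the support of $\V$. We claim that
\begin{equation}\label{eq:decouple}
g(Y_2)-\dmax^2Q_{22}\le Y_1\le g(Y_2).
\end{equation}
A form with no slot in the support vanishes on $\V$, which gives the upper bound. Any other form that vanishes on $\V$ has at least two slots in the support. Fix two slots and condition on the sum $\chi_0$ of the others. The probability that both lie in the support and the form vanishes is $\sum_{\chi\notin\{0,\chi_0\}}\nu_2(\chi)\nu_2(\chi+\chi_0)$. By the Cauchy--Schwarz inequality this is at most $Q_{22}$. A union bound over pairs of slots proves \eqref{eq:decouple}.

For $0<\tau\le1/2$ let
\[
u(t,s)=\frac1{\tau h}\ln\E(1-\tau)^{-N},
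\]
and let $\langle\cdot\rangle$ denote expectation under the law reweighted by $(1-\tau)^{-N}$. For $\tau=0$ put $u=F$. Differentiating in $t$ or in $s$ amounts to taking $h$ times the effect of one more form. A form that is nonzero on $\V$ multiplies $(1-\tau)^{-N}$ by $1-\tau$. The mixed difference for two forms, divided by $(1-\tau)^{-N}$, is $0$ if one of their restrictions is zero. It is $\tau$ if the restrictions are equal and nonzero, and $\tau^2$ otherwise. Writing $\partial_1=\partial_t$ and $\partial_2=\partial_s$, we obtain
\begin{equation}\label{eq:hess}
\partial_iu=-\langle Y_i\rangle,\qquad
\partial_i\partial_ju=h\tau\left(\langle Y_iY_j\rangle-\langle Y_i\rangle\langle Y_j\rangle\right)+h(1-\tau)\langle Q_{ij}\rangle .
\end{equation}
These formulas also hold for $\tau=0$. Covariance matrices and Gram matrices are positive semidefinite, so $u$ is jointly convex in $(t,s)$.

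For the lower bound, fix $y\in(0,1]$ and let $s_1\ge0$ minimize $F(0,s_1)+ys_1$. At $(0,s_1)$ we have $\E Y_2\le y$, with equality if $s_1>0$. By \eqref{eq:decouple} and Jensen's inequality, $\E Y_1\le g(y)$ there. The tangent plane of $F$ at $(0,s_1)$ gives
\[
F(t,s)\ge J_h(y)-sy-tg(y).
\]
For $y=0$ this inequality is trivial.

For the upper bound, take $\tau=h^{-1/3}$. Since $-1\le\partial_su\le0$, some $s'\in[s,s+\tau]$ has $\partial_s^2u(t,s')\le1/\tau$. At this point \eqref{eq:hess} shows that both the variance of $Y_2$ and $\langle Q_{22}\rangle$ are $O(\tau)$. With $y=\langle Y_2\rangle$, Taylor's formula and \eqref{eq:decouple} give $\langle Y_1\rangle\ge g(y)-O(\tau)$. The tangent plane at $(t,s')$ now yields, for every $s_1\ge0$,
\[
u(t,s')\le u(0,s_1)+y(s_1-s')-tg(y)+O(t\tau).
\]
By Jensen's inequality, $F(t,s)\le u(t,s)\le u(t,s')+\tau$. At $t=0$, the variable $N$ is a function of the $h$ independent indicators of the pinned positions. McDiarmid's inequality therefore gives $u(0,s_1)\le F(0,s_1)+O(\tau)$, uniformly in $s_1$. Minimizing over $s_1$ yields $F(t,s)\le J_h(y)-sy-tg(y)+o(1)$. Since $J_h\to J$ uniformly, the lemma follows.
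\end{proof}

For the rest of this section the precode is good. By \eqref{eq:J}, and by taking $y=y^*$ in the formula for $f$,
\begin{equation}\label{eq:flower}
f(\alpha^*,0)=0,\qquad f(\alpha^*-\eta,0)\ge\eta g^*\quad(0<\eta\le\alpha^*).
\end{equation}
Suppose also that the ensemble is nondegenerate. Since $J(y)\ge\ro y$,
\begin{equation}\label{eq:growth}
J(y)-\alpha^*g(y)\le-c\,y\,(y-y^*)^2 .
\end{equation}
A maximizer $\hat y$ for $f(\alpha^*-\eta,0)$ thus satisfies $c\,\hat y(\hat y-y^*)^2\le\eta(g(\hat y)-g^*)$. This forces $\hat y\ge y^*$, and then
\begin{equation}\label{eq:fupper}
\hat y\le y^*+K\eta,\qquad f(\alpha^*-\eta,0)\le\eta g(\hat y)\le\eta g^*+K\eta^2 .
\end{equation}
Since $\gamma$ is Lipschitz, \eqref{eq:growth} also gives
\begin{equation}\label{eq:fpins}
f(\alpha^*-\eta,\eta\gamma^*)\le\max_y\,y\left[\eta(\gamma(y)-\gamma^*)-c(y-y^*)^2\right]\le K\eta^2 .
\end{equation}

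\subsection{Number of Words of Small Output Weight}

The next lemma is Samorodnitsky's inequality for linear codes \cite{sam,hss}. We include a short proof.

\begin{lemma}\label{lem:sam}
Let $\V\subseteq\F^m$ be a linear code. Erase each position independently with probability $\lambda$, and let $L$ be the expected dimension of the subcode supported on the erased positions. Then every coset $\V'$ of $\V$ satisfies
\[
\sum_{\vv\in\V'}(2^\lambda-1)^{\hw(\vv)}\le2^L .
\]
\end{lemma}

\begin{proof}
For $\theta_1,\dots,\theta_m\in[0,1]$, the function $\prod_i\theta_i^{v_i}$ (with $0^0=1$) has nonnegative Fourier coefficients. Its sum over a coset of any linear code is therefore at most its sum over that code. So it suffices to treat $\V'=\V$. Let $Z$ be the sum over $\V$. The same coset inequality shows that, as a function of a single $\theta_i$, we have $Z=Z_0(1+z\theta_i)$ with $0\le z\le1$. By concavity, $1+(2^\lambda-1)z\le(1+z)^\lambda$. Replacing $\theta_i=2^\lambda-1$ by an independent Bernoulli variable of mean $\lambda$ thus does not decrease $\E\log_2Z$. After all $m$ replacements, $\E\log_2Z=L$.
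\end{proof}

We now count the words that are light on the first $n^*$ output symbols. Let
\[
\A(w)=\{\vv\in\C:W_{n^*}(\vv)\le wn^*\},\qquad \Gamma(w)=g^*\Hb(w/g^*).
\]

\begin{lemma}\label{lem:count}
Let the precode be good.
\begin{itemize}
\item[(a)] For $0<w<g^*/2$ and $\zeta>0$, the inequality $\log_2|\A(w)|\ge n^*(\Gamma(w)-\zeta)$ holds with probability bounded away from zero as $h\to\infty$.
\item[(b)] If the ensemble is nondegenerate and $0<\theta<1$, then w.h.p.
\[
\ln\sum_{\vv\in\C}\theta^{W_{n^*}(\vv)}\le n^*(g^*\theta+K\theta^2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix a small $\eta>0$ and let $m=\lfloor(\alpha^*-\eta)h\rfloor$. Call one of the first $m$ forms \emph{free} if, on $\C$, it is not a linear combination of the other $m-1$. Each form is free with probability $\E N_{m-1}-\E N_m$. This is the probability that a fresh form is nonzero on the space left by $m-1$ forms, so it is nonincreasing in $m$. By Lemma~\ref{lem:rank} and \eqref{eq:flower}, it is at least
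\[
\frac{\E N_m-\E N_{n^*}}{n^*-m}\ge g^*-o(1).
\]
There are at most $m$ free forms. Hence, with probability at least $\eta-o(1)$, there are at least $(g^*-\eta)m$ of them. Every set of free forms is the support of the first $m$ output symbols of some word of $\C$. The sets of size $\lfloor wn^*\rfloor-(n^*-m)$ give distinct elements of $\A(w)$. Counting them proves (a) when $\eta$ is small enough.

(b) Apply Lemma~\ref{lem:sam}, with $\lambda=\log_2(1+\theta)$, to the image of $\C$ under the first $n^*$ forms, and multiply by $2^{N_{n^*}}$. The binary logarithm of the sum is then at most the conditional expected dimension of the kernel after each form is deleted with probability $\lambda$. By the $L^1$ convergence in Lemma~\ref{lem:rank}, this is w.h.p.\ $hf(\alpha^*-\lambda\alpha^*,0)+o(h)$. The claim follows from \eqref{eq:fupper} and $\lambda\ln2\le\theta$.
\end{proof}

\subsection{Structure of Words of Small Output Weight}

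For a nonempty set $S$ of positions, let
\[
\mu_S(\vv)=\frac1{|S|}\sum_{i\in S}(-1)^{v_i}.
\]
Let $p_S(\vv)$ be the probability that a fresh LT form has no slot in $S$ and takes the value one at $\vv$.

\begin{lemma}\label{lem:structure}
Let the ensemble be nondegenerate. There are $K_1,\eta_0>0$ with the following property. Suppose that $0<\eta<\eta_0$, $0<w\le1/e$ and $w\ln(1/w)\le\eta^2$. Then w.h.p.\ there is a set $S$ with $\bigl||S|/h-y^*\bigr|\le K_1\eta$ such that
\[
|\mu_S(\vv)|\le K_1\eta\quad\text{and}\quad p_S(\vv)\le K_1\eta
\qquad\text{for all }\vv\in\A(w)\setminus\{\mathbf 0\}.
\]
\end{lemma}

\begin{proof}
The constants $c$ and $K$ below do not depend on $K_1$. We choose $K_1$ large first, and $\eta_0$ small afterwards. Put $t=\alpha^*-\eta$. The first $\lfloor th\rfloor$ forms are the \emph{first block}. The remaining $\eta h+O(1)$ of the first $n^*$ forms are the \emph{second block}.

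\emph{Step 1: the set $S$.} Impose on $\C$ the first block, followed by $\lfloor\eta^2h\rfloor$ auxiliary pins. Let $\V_0$ be the remaining space, $S$ its support, and $y=|S|/h$.

Each auxiliary pin lowers the dimension with conditional probability equal to the current relative size of the support, which is at least $y$. By Azuma's inequality, the total decrease is w.h.p.\ at least $\eta^2yh-o(h)$. By Lemma~\ref{lem:rank}, this decrease divided by $h$ tends to $f(t,0)-f(t,\eta^2)\le\eta^2\hat y$. So \eqref{eq:fupper} gives $y\le y^*+K\eta$ w.h.p.

By \eqref{eq:flower}, $\dim\V_0\ge(\eta g^*-\eta^2)h-o(h)$ w.h.p. By \eqref{eq:fpins}, imposing $\lceil\eta\gamma^*h\rceil$ further pins would w.h.p.\ leave dimension at most $K\eta^2h$. Only $\eta\gamma^*yh+o(h)$ of these pins fall in $S$, and the others have no effect. Hence $\eta\gamma^*y\ge\eta g^*-K\eta^2$. We conclude that w.h.p.
\begin{equation}\label{eq:ysize}
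|y-y^*|\le K\eta .
\end{equation}
The pins that fall in $S$ are independent and uniform on $S$, and by \eqref{eq:ysize} their number is $(\eta g^*+O(\eta^2))h$. One pin changes the dimension by at most one, so we also have the following.
\begin{itemize}
\item[($*$)] Imposing $\lfloor\eta g^*h\rfloor$ independent uniform pins of $S$ on $\V_0$ leaves dimension at most $K\eta^2h$ w.h.p.
\end{itemize}

A \emph{pattern} is a vector of $n^*$ output values of weight at most $wn^*$, together with values for the auxiliary pins. The hypotheses give $w\le\eta^2$ and show that there are at most $e^{K\eta^2h}$ patterns. In particular, $\A(w)$ is covered by a family of at most $e^{K\eta^2h}$ cosets of $\V_0$ in $\C$. This family is determined by the first block and the auxiliary pins, so it is independent of the second block.

\emph{Step 2: positions outside $S$.} The words in a coset of $\V_0$ agree outside $S$. They therefore share the value of $p_S$, and the value of every form with no slot in $S$. Consider a coset with $p_S>K_1\eta$. The number of forms in the second block that have no slot in $S$ and equal one on this coset is binomial, with mean at least $K_1\eta^2h/2$. For large $K_1$, the Chernoff bound shows that it is at most $wn^*$ with probability at most $e^{-K_1\eta^2h/16}$. By a union bound over the family, w.h.p.\ $p_S\le K_1\eta$ on $\A(w)$.

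\emph{Step 3: words that are nearly constant on $S$.} Two words in the same coset with $\mu_S>1-\dout$ differ in fewer than $\dout h$ positions, so they are equal. The same holds for $\mu_S<-(1-\dout)$. The family thus contains at most $2e^{K\eta^2h}$ words with $|\mu_S|>1-\dout$. Since the precode is good, for small $\eta$ each nonzero word has weight at most $wn^*$ on the second block with probability at most $e^{-\rho\eta h/16}$. Hence w.h.p.\ no nonzero word of $\A(w)$ has $|\mu_S|>1-\dout$.

\emph{Step 4: the remaining biased words.} For each form of the second block, reveal its degree, which of its slots lie in $S$, and the positions of its other slots. Let $u_1$ and $u_2$ be the numbers of forms with exactly one slot and with at least two slots in $S$. By \eqref{eq:ysize} and $\Omega_1<1$, w.h.p.
\[
u_1+u_2\ge(\eta g^*-K\eta^2)h,\qquad c\eta h\le u_2\le2\eta h .
\]
The unrevealed slots are independent and uniform on $S$. Now reveal the remaining slot of each of the $u_1$ forms of the first kind. On $\V_0$ these forms act as uniform pins of $S$. Let $\V_1\subseteq\V_0$ be the space they leave.

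Let $L$ be the conditional expected dimension of $\V_1$ after a further Poisson number, of mean $u_2$, of uniform pins of $S$. By ($*$), the dimension itself is at most $K\eta^2h$ w.h.p. It never exceeds $h$, so Markov's inequality gives $L\le K\eta^2h$ w.h.p., with a larger $K$. These pins miss each position of $S$ independently with probability $\lambda=e^{-u_2/|S|}$, and
\[
2^\lambda-1=4^{-u_2/|S|+O(\eta^2)}.
\]
Let $\V'$ be any coset of $\V_1$. Apply Lemma~\ref{lem:sam} to the restriction of $\V'$ to $S$, and to the translate of this restriction by the all-one word. A word $\vv$ has weight $|S|(1-\mu_S(\vv))/2$ on $S$, so
\begin{equation}\label{eq:biassum}
\sum_{\vv\in\V'}2^{-u_2(1-|\mu_S(\vv)|)}\le e^{K\eta^2h}.
\end{equation}

Fix a pattern. The words of $\C$ that match it on the first block, on the auxiliary pins and on the $u_1$ forms of the first kind, if there are any, make up a coset of $\V_1$. Each of the $u_2$ forms of the second kind still has at least two unrevealed slots. At $\vv$ it therefore takes any prescribed value with probability at most $(1+\mu_S(\vv)^2)/2$, independently of the others. Put
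\[
\phi(\mu)=\mu-\log_2(1+\mu^2).
\]
Using \eqref{eq:biassum} and summing over patterns, the conditional expected number of $\vv\in\A(w)$ with $K_1\eta\le|\mu_S(\vv)|\le1-\dout$ is at most
\[
e^{K\eta^2h}\max_{K_1\eta\le\mu\le1-\dout}2^{-u_2\phi(\mu)} .
\]
The function $\phi$ is concave on $[0,1]$, vanishes at both ends and is positive at $1/2$. Thus $\phi(\mu)\ge c\min\{\mu,1-\mu\}$. When $K_1\eta\le\dout$, the bound above is at most $\exp((K-cK_1)\eta^2h)$, which tends to zero for large $K_1$. Together with Steps 2 and 3, this proves the lemma.
\end{proof}

\section{Rate Regions and Typical Minimum Distance}\label{sec:regions}

We now add the last $n-n^*$ output symbols. In contrast with \cite{isit}, we define the region through the distance of the code itself.

\begin{mydef}[Linear distance region]
For a given precode sequence and degree distribution, $\mathscr P$ is the set of inner rates $\ri$ for which there is $\delta>0$ such that $d_n\ge\delta n$ w.h.p.
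\end{mydef}

For a good precode we write
\[
\Delta=1-\frac{\ri}{r^*},\qquad \epsilon=\frac{r^*}{\ri}-1=\frac{\Delta}{1-\Delta},
\]
so that $n-n^*=\epsilon n^*+o(h)$.

\begin{theorem}\label{thm:region}
Assume \eqref{eq:standing}. If the precode is not good, then $\mathscr P$ is empty. If it is good, then $\mathscr P=(0,r^*)$, and $d_n/n\to0$ in probability for $\ri\ge r^*$. Moreover, for a good precode and all sufficiently small $\Delta>0$, w.h.p.
\[
\frac{c\,\Delta}{\ln(1/\Delta)}\le\frac{d_n}{n}\le\frac{K\Delta}{\ln(1/\Delta)} .
\]
\end{theorem}

\begin{proof}
The first claim follows from $\E d_n\le n\min_{\vv\in\C\setminus\{\mathbf 0\}}p(\vv)$.

Let the precode be good and let $\ri<r^*$. For $0<w\le1/2$, the conditional expectation of $\sum_{\vv\ne\mathbf 0}w^{W_n(\vv)}$ given the first $n^*$ forms is at most
\[
2^{N_{n^*}}(1+w)^{n^*}(1-\rho/2)^{n-n^*}.
\]
By Lemma~\ref{lem:rank} and \eqref{eq:flower}, $N_{n^*}=o(h)$ w.h.p. If $d_n\le wn^*$, the sum is at least $w^{wn^*}$. Markov's inequality thus gives $d_n>wn^*$ w.h.p.\ whenever $w\ln(e/w)<\rho\epsilon/2$. This proves $\ri\in\mathscr P$ and the lower bound.

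Now let $\ri$ be arbitrary, and take $0<w<g^*/2$ with $\Gamma(w)>\epsilon$. By Lemma~\ref{lem:count}(a), $|\A(w)|>2^{\max\{0,n-n^*\}}$ with probability bounded away from zero. In that case two words of $\A(w)$ agree on all output symbols after the first $n^*$. Their sum shows that $d_n\le2wn^*$, and (C) gives $d_n\le3wn^*$ w.h.p. For $\ri\ge r^*$, we can take $w$ arbitrarily small. For small $\epsilon>0$, the choice $\Gamma(w)=2\epsilon$ gives the upper bound.
\end{proof}

The two bounds in Theorem~\ref{thm:region} differ by a constant factor. Lemma~\ref{lem:structure} closes this gap and gives our main result.

\begin{theorem}\label{thm:gv}
Assume \eqref{eq:standing}, and let the precode be good and the ensemble nondegenerate. There are $K,\Delta_0>0$ such that, for $0<\Delta<\Delta_0$, w.h.p.
\[
\left|\frac{d_n}{n}-g^*\Hb^{-1}(\Delta)\right|\le K\Delta^{5/4}.
\]
More generally, if $\Delta>0$, $a\ge0$ and $\Delta+a<\Delta_0$, then w.h.p.
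\[
\left|\frac{d_n(a)}{n}-g^*\Hb^{-1}\!\left(\Delta+\frac a{g^*}\right)\right|\le K(\Delta+a)^{5/4}.
\]
\end{theorem}

\begin{proof}
Put $\beta=\epsilon+a$, $\ell=n-n^*$ and $\Lambda=\lceil2^{an}\rceil$. For large $h$ we have $\log_2\Lambda=(a+O(\beta^2))n^*$. Let
\[
w_0=g^*\Hb^{-1}(\epsilon+a/g^*),\qquad w_\pm=w_0\pm\beta^{5/4}.
\]
For small $\beta$, the number $w_0$ is of order $\beta/\ln(1/\beta)$, so $0<w_-<w_+\le\beta$. Since $\Gamma'\ge1$ near zero,
\begin{equation}\label{eq:margin}
\Gamma(w_-)\le g^*\epsilon+a-\beta^{5/4},\qquad
\Gamma(w_+)\ge g^*\epsilon+a+\beta^{5/4}.
\end{equation}
Lemma~\ref{lem:structure} applies with $w=2w_+$ and with $\eta$ a constant multiple of $\sqrt\beta$. Put $\xi=K_1\eta=O(\sqrt\beta)$.

Condition on a realization of the first $n^*$ forms for which the set $S$ of that lemma exists. Fix such a set and let $y=|S|/h$. Call one of the last $\ell$ forms \emph{active} if it has a slot in $S$. The number $\ell_1$ of active forms w.h.p.\ satisfies
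\begin{equation}\label{eq:active}
|\ell_1-g(y)\ell|\le\xi\ell,\qquad\text{and hence}\qquad
\ell_1=\left(g^*\epsilon+O(\beta^{3/2})\right)n^* .
\end{equation}
Condition also on which forms are active, subject to \eqref{eq:active}. The forms remain independent. By Lemma~\ref{lem:structure}, an active form $\chi$ satisfies
\begin{equation}\label{eq:bias}
\left|\E(-1)^{\chi(\vv)}\right|\le|\mu_S(\vv)|\le\xi
\qquad\text{for all }\vv\in\A(2w_+)\setminus\{\mathbf 0\}.
\end{equation}

\emph{Lower bound.} Let $\theta=w_-/g^*$. Every word with $W_n(\vv)\le w_-n^*$ lies in $\A(2w_+)$. By \eqref{eq:bias}, the conditional expected number of nonzero such words is at most
\[
\theta^{-w_-n^*}\left(\frac{1+\xi}2+\theta\right)^{\ell_1}\sum_{\vv\in\C}\theta^{W_{n^*}(\vv)} .
\]
By Lemma~\ref{lem:count}(b) and \eqref{eq:active}, the binary logarithm of this bound, divided by $n^*$, is w.h.p.\ at most
\[
w_-\log_2\frac{eg^*}{w_-}-g^*\epsilon+O(\beta^{3/2})
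=\Gamma(w_-)-g^*\epsilon+O(\beta^{3/2})\le a-\tfrac12\beta^{5/4}.
\]
The last step uses \eqref{eq:margin}. By Markov's inequality there are w.h.p.\ fewer than $\Lambda$ such words, so $d_n(a)>w_-n^*$.

\emph{Upper bound.} Let $M=|\A(w_+)|-1$. By Lemma~\ref{lem:count}(a) and \eqref{eq:margin}, with probability bounded away from zero the first $n^*$ forms also satisfy
\[
\log_2M\ge\left(g^*\epsilon+a+\tfrac12\beta^{5/4}\right)n^* .
\]
Assume this. Let $X$ count the nonzero words of $\A(w_+)$ at which all active forms vanish. By \eqref{eq:active} and \eqref{eq:bias}, for small $\beta$ and large $h$,
\[
\E X\ge M\left(\frac{1-\xi}2\right)^{\ell_1}\ge4\Lambda .
\]
If $\vv$ and $\vv'$ are distinct nonzero words of $\A(w_+)$, then \eqref{eq:bias} applies to $\vv$, $\vv'$ and $\vv+\vv'$. An active form therefore vanishes at both $\vv$ and $\vv'$ with probability at most $(1+3\xi)/4$. It follows that
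\[
\frac{\E X^2}{(\E X)^2}\le1+\left(\frac{1+3\xi}{(1-\xi)^2}\right)^{\ell_1}\le2e^{6\xi\ell}.
\]
By the Paley--Zygmund inequality, $X\ge2\Lambda$ with probability at least $e^{-6\xi\ell}/8$.

There are at most $(1-g(y)+\xi)\ell$ inactive forms, and they are independent of the active ones. Since $p_S\le\xi$, each of them equals one at a word counted by $X$ with probability at most $\min\{1,\xi/(1-g(y))\}$. Such a word thus has expected weight at most $2\xi\ell$ on the inactive forms. By two applications of Markov's inequality, with probability at least $1/2$ this weight is at most $8\xi\ell$ for at least half of these words.

Now remove the conditioning on which forms are active. Given only the first $n^*$ forms, we have shown that for large $h$
\[
\Pr\left\{d_n(a)\le w_+n^*+8\xi\ell\right\}\ge e^{-7\xi\ell}.
\]
McDiarmid's inequality, applied to the last $\ell$ forms, then bounds the conditional expectation of $d_n(a)$ by
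\[
w_+n^*+8\xi\ell+2\sqrt\xi\,\ell\le\left(w_0+K\beta^{5/4}\right)n^* .
\]
This holds with probability bounded away from zero. By (C), the same bound with a larger $K$ holds for $d_n(a)$ w.h.p.

Finally, $n^*/n\to1-\Delta$, $\epsilon=\Delta+O(\Delta^2)$, and $\Hb^{-1}$ is $1$-Lipschitz near zero. The two bounds therefore give the second claim. The first is the case $a=0$.
\end{proof}

Theorem~\ref{thm:gv} bears on the conjecture of \cite{isit} about structured precodes. Any good precode that achieves capacity on the erasure channel has $\psi(x)=\max\{0,x-1+\ro\}$. It therefore has the same region as the linear random precode and, in the nondegenerate case, the same normalized distance up to $O(\Delta^{5/4})$.

We next show that degenerate ensembles are exceptional.

\begin{prop}\label{prop:generic}
Fix a good precode satisfying \eqref{eq:standing} and a distribution $\Omega^0$ on the degrees $2,\dots,\dmax$. The ensemble with $\Omega(z)=\omega z+(1-\omega)\Omega^0(z)$ is nondegenerate for almost every $\omega\in(0,1)$. In particular, for $\dmax\ge2$ it is nondegenerate for almost every $\Omega$ on $\{1,\dots,\dmax\}$.
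\end{prop}

\begin{proof}
Multiplying $g$ by a positive constant does not affect Definition~\ref{def:nd}. We may therefore take $g(y)=1-\Omega^0(1-y)+\vartheta y$ with $\vartheta=\omega/(1-\omega)$. The function $r(\vartheta)=\min_yg(y)/J(y)$ is concave, so it has a second-order expansion at almost every $\vartheta>0$. At such a point there is $B>0$ such that
\[
r(\vartheta+x)\ge r(\vartheta)+r'(\vartheta)x-Bx^2
\]
for all small $|x|$. With $D(y)=g(y)/J(y)-r(\vartheta)$, this gives
\[
D(y)\ge x\left(r'(\vartheta)-\frac y{J(y)}\right)-Bx^2 .
\]
By \eqref{eq:linear}, $1/s_0\le y/J(y)\le1/\ro$. After enlarging $B$, we may thus take $x=(r'(\vartheta)-y/J(y))/(2B)$ for every $y$. We obtain
\[
\left|\frac y{J(y)}-r'(\vartheta)\right|\le2\sqrt{BD(y)} .
\]
In particular, $y^*/J(y^*)=r'(\vartheta)$. Now $\gamma(y)=(r(\vartheta)+D(y))J(y)/y$ and $D$ is bounded, so $|\gamma(y)-\gamma(y^*)|\le K\sqrt{D(y)}$. By \eqref{eq:gamma} applied to $\Omega^0$, we have $\gamma'\le-1$. Hence $D(y)\ge c(y-y^*)^2$. The last claim follows from Fubini's theorem.
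\end{proof}

An outer region depending only on $\ro$ and $\bar\Omega$ was given in \cite{isit}. The following counterpart covers all good precodes and is attained.

\begin{prop}
Let $\Omega^\circ$ be the distribution of mean $\bar\Omega$ supported on $\lfloor\bar\Omega\rfloor$ and $\lceil\bar\Omega\rceil$. For every good precode satisfying \eqref{eq:standing} with $\ro<1$,
\[
r^*\le\min_{1-\ro\le y\le1}\frac{1-\Omega^\circ(1-y)}{y-y\ln y-(1-\ro)} .
\]
Equality holds for the linear random precode with $\Omega=\Omega^\circ$.
\end{prop}

\begin{proof}
The sequence $j\mapsto z^j$ is convex for $z\in[0,1]$, so $\Omega(z)\ge\Omega^\circ(z)$. Also $\psi(x)\ge\max\{0,x-1+\ro\}$, with equality for the linear random precode. For that precode, \eqref{eq:J} gives
\begin{equation}\label{eq:Jrand}
J(y)=\begin{cases}-y\ln(1-\ro),&y\le1-\ro,\\ y-y\ln y-(1-\ro),&y\ge1-\ro .\end{cases}
\end{equation}
By \eqref{eq:gamma}, the ratio $g/J$ is nonincreasing on the first interval. The claim follows.
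\end{proof}

We close with an example that can be checked by hand. Take $\Omega(z)=z^2$ and any good capacity-achieving precode of rate $\ro=\frac12+\frac14\ln2$. By \eqref{eq:Jrand}, on $[1-\ro,1]$ the function $J(y)-g(y)\ln2$ has derivative $-\ln y-2(1-y)\ln2$. This derivative is strictly convex and vanishes at $1/2$ and at $1$. The function thus has a unique maximum at $y=1/2$, where its value is zero and its second derivative is $2\ln2-2<0$. The ensemble is nondegenerate, with $r^*=1/\ln2$ and $g^*=3/4$. For $\ri$ slightly below $1/\ln2$, Theorem~\ref{thm:gv} gives w.h.p.
\[
\frac{d_n}{n}=\frac34\,\Hb^{-1}(1-\ri\ln2)+O\!\left((1-\ri\ln2)^{5/4}\right).
\]
Condition \eqref{eq:old} fails at these rates. Indeed, at $\ri=1/\ln2$ and $\tilde l=1/5$ it would require $1-\ro>\Hb(1/5)+\ln(17/25)$. The left side is below $0.327$ and the right side is above $0.336$, and the failure persists nearby by continuity.

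\section{Conclusions}\label{sec:concl}

We have studied binary fixed-rate Raptor codes whose precode has positive rate and a limiting erasure entropy. For good precodes, this entropy determines the inner rates at which the minimum distance is linear. For nondegenerate ensembles, and so for almost every degree distribution, it also determines the normalized distance near the threshold. That distance is a scaled Gilbert--Varshamov distance, up to an error $O(\Delta^{5/4})$.

Theorem~\ref{thm:gv} is an expansion at the threshold. It does not give the exact distance at a fixed rate inside the region, and for degenerate ensembles we have determined only the order of magnitude. We leave both questions open for general precodes.

\end{document}
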